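\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Baba is You with BACK is Undecidable Without a Hallway}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[300]{Theory of computation~Problems, reductions and completeness}
\keywords{Baba is You, Undecidability, Undo history}

\newcommand{\rl}[1]{\textsc{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\bt}{\operatorname{bot}}

\begin{document}
\maketitle

\begin{abstract}
The puzzle game \textit{Baba is You} is known to be undecidable when a level has an infinite hallway (Geller, 2022) or may hold unboundedly many objects (Abel and Hendrickson, FUN 2024). Geller argued that some such change is necessary. We show that neither is needed once the level editor's word \rl{back} is taken into account. This word makes an object retrace its steps, so it lets a level read the undo history. For an explicit formalization of the mechanics, in which that history is never truncated, we prove that the game is RE-complete on finite levels of height three in which no object is ever created. The reduction switches \rl{back} on just twice. This is optimal for the fragment of the game that we use, where winning with one activation is in PSPACE. We also obtain a single screen of a single fixed level for which it is undecidable, given the moves that led there, whether the player can still win.
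\end{abstract}

\section{Introduction}

A game can be undecidable only if it has somewhere to keep an unbounded amount of information. The proofs for Braid \cite{hamilton} and several Super Mario games \cite{mario} keep it in a growing crowd of enemies, and the proof for Recursed \cite{recursed} keeps it in nested rooms. Hamilton \cite{hamilton} suggested another place, the record of past moves that Braid keeps for rewinding time. He then proved that this cannot work: with boundedly many objects, Braid is decidable. Chung and Demaine \cite{celeste} noticed a similar unbounded record in the path-retracing blocks of Celeste, and left its power open.

\textit{Baba is You} \cite{game} is a block-pushing game whose rules are sentences made of pushable words. Geller \cite{geller} proved it undecidable when an infinite hallway, two tiles tall, is attached to the level, and called this problem \textsc{baba+2}. Abel and Hendrickson \cite{universal} proved it RE-hard on $8\times17$ levels that may hold arbitrarily many objects. Geller also argued that the game must be modified in some such way. It allows at most six copies of an object on a tile, so a finite level can show only finitely many \emph{screens} (arrangements of objects, with their directions), and these can be searched exhaustively.

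That argument assumes that the next screen is determined by the present one and the player's move, up to random choices. The word \rl{back}, available in the official level editor released in 2021, breaks this assumption. An object that is \rl{back} returns through its earlier positions. We show that this is enough to remove the hallway altogether.

\begin{definition}
An instance of \textsc{baba+0} is a finite rectangular level, with its ordinary border and the ordinary limit on stacking. It is a yes instance if some finite sequence of moves is certain to win it.
\end{definition}

All of our results concern the mechanics as specified in Section~\ref{sec:mechanics}. In particular, levels may have any finite width, and the history of a play is never truncated.

\begin{theorem}\label{thm:main}
\textsc{baba+0} is RE-complete. It is RE-hard already for levels of height three in which no object is ever created or transformed, no tile ever holds two objects of the same kind, and nothing can move except two characters and one row of text. The text can be pushed only twice, and each character becomes \rl{back} at most once.
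\end{theorem}

If we ask about a game in progress, even the width can be fixed.

\begin{theorem}\label{thm:fixed}
There are a fixed level of height three and a computable map from binary strings $x$ to move sequences $\sigma_x$ of length $O(|x|+1)$ with the following properties. All the $\sigma_x$ lead to the same screen, and the set of $x$ for which $\sigma_x$ can be extended to a winning sequence is RE-complete.
\end{theorem}

Call a turn on which one or more objects become \rl{back} an \emph{activation}. The number of activations in Theorem~\ref{thm:main} is optimal for \emph{plain} plays, which are, roughly, those using only the mechanics of our reduction (see Section~\ref{sec:mechanics}).

\begin{theorem}\label{thm:one}
Deciding whether a finite level has a winning plain play with at most one activation is in PSPACE. With at most two activations, the problem is RE-complete.
\end{theorem}

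As far as we know, this is the first undecidability proof for a video game whose only unbounded storage is the undo history. Following Geller, we have the player spell out a solution to a Post correspondence problem, and we check it with complementary kinds of objects. Here, however, the two strings exist only as a path that the player once walked.

Section 2 specifies the mechanics and the problem we reduce from. Section 3 proves Theorems~\ref{thm:main} and~\ref{thm:fixed}, and Section 4 proves Theorem~\ref{thm:one}.

\section{Background}

\subsection{More on \textit{Baba is You}}\label{sec:mechanics}

A \emph{move} is one of up, down, left, right and wait. Turn $t$ consists of the $t$th move and its consequences, and ``after turn 0'' refers to the initial screen. We do not count the undo key as a move. It restores an earlier screen together with its history, so it does not change which levels can be won.

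Rules are read from left to right and from top to bottom. Besides ordinary nouns and the words \rl{is}, \rl{and} and \rl{not}, we use the following.

\begin{description}
\item[Movement.] Every object that is \rl{you} faces the direction of the move and steps one tile that way, unless it is blocked by the border or by an object that is \rl{stop}. A line of text in its way is pushed one tile if there is room, and blocks it otherwise. Objects that are \rl{you} and share a tile move together.

\item[Rewinding.] An object \emph{becomes} \rl{back} on turn $s$ if it is \rl{back} after turn $s$, and either $s=0$ or it was not \rl{back} after turn $s-1$. For as long as it stays \rl{back}, turn $s+k$ gives it the position and direction that it had after turn $\max(s-k,0)$.

\item[Destruction and winning.] These are checked, in that order, after all movement in a turn. An object that is \rl{melt} is destroyed if its tile holds an object that is \rl{hot}. An object that is \rl{you} is destroyed if its tile holds an object that is \rl{defeat}, and wins the level if its tile holds an object that is \rl{win}. In each case the two objects may be the same.

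\item[Conditions.] \rl{on} means on the same tile. \rl{near} means on the same tile or one of its eight neighbours. \rl{facing left} refers to the object's direction. The prefix \rl{powered} holds when some object in the level is \rl{power}. We allow this signal to be a turn late: for a fixed $\delta\in\{0,1\}$, \rl{powered} holds on turn $t$ exactly when some object is \rl{power} after the movement of turn $t-\delta$. The proofs cover both values.
\end{description}

A play is \emph{plain} if its level contains only these words, and it never forms a rule that turns objects into a noun or a rule containing both \rl{powered} and \rl{power}. Plain plays create no objects and involve no randomness or circular rules. For the other words of the game we keep Geller's conventions \cite{geller}, and need only that a turn has a finite, computable set of possible outcomes.

This description is our formalization of the game's behaviour. We know of no official specification, and we have neither checked the description against the game's code nor played our levels. We have therefore built the reduction to depend on few details of \rl{back}; see Remark~\ref{rem:robust}.

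\subsection{Formalizing the decision problems}

We reduce from a form of the Post correspondence problem \cite{post} in which one string can be kept a constant distance ahead of the other.

Let $\Gamma$ be a finite alphabet and $\eps$ the empty string. A \emph{domino} is a pair $[a/b]$ with top $a$ and bottom $b$ in $\Gamma\cup\{\eps\}$. For strings $u,v$ of the same length $n$, write $[u/v]$ for the sequence $[u_1/v_1]\cdots[u_n/v_n]$. Similarly, $[u/\eps]=[u_1/\eps]\cdots[u_n/\eps]$ and $[\eps/u]=[\eps/u_1]\cdots[\eps/u_n]$. For a sequence $\rho$ of dominoes, $\tp(\rho)$ and $\bt(\rho)$ are the concatenations of its tops and of its bottoms.

\begin{definition}
A \emph{track} is a regular expression $P_0H_1^*P_1\cdots H_r^*P_r$. Each \emph{passage} $P_i$ is a nonempty sequence of dominoes, and each $H_i$ is a finite set of nonempty sequences of dominoes, called \emph{loops}. A \emph{route} is a sequence $\rho$ described by the expression. It \emph{matches} if $\tp(\rho)=\bt(\rho)$.

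A route has \emph{lag} $N$ if, for some string $z_1\cdots z_L$, it consists of $L+N$ dominoes whose tops are $z_1,\dots,z_L$ followed by $N$ copies of $\eps$, and whose bottoms are $N$ copies of $\eps$ followed by $z_1,\dots,z_L$. Such a route matches.
\end{definition}

Fix a deterministic Turing machine $M$ with a one-way infinite tape whose halting set, a subset of $\{0,1\}^*$, is RE-complete. Let $q_0$ be its initial state and $\square$ its blank. We may assume that $M$ never runs off the left end, and halts only in a state $h\ne q_0$ that has no transitions, on the first cell of an erased tape.

Write a configuration as a string with the state just before the scanned symbol. A transition from $q$ to $q'$ that replaces $a$ by $b$ gives the rewriting rule $qa\to bq'$ if it moves right. If it moves left, it gives the rules $fqa\to q'fb$ for all tape symbols $f$. These rules preserve length. Starting from $q_0x\square^p$, they follow the computation on $x$ for as long as it fits in the string.

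Let $\Gamma$ consist of the states, the tape symbols and a separator $\#$. Let $R$ consist of the loops $[a/a]$ for $a\in\Gamma$ and $[v/u]$ for each rewriting rule $u\to v$. Define the track
\[
\mathcal T_x=[q_0x\square/\eps]\;\{[\square/\eps]\}^*\;[\#/\eps]\;R^*\;[\eps/h]\;\{[\eps/\square]\}^*\;[\eps/\#].
\]
The next lemma is the textbook computation-history argument \cite{sipser}, with all the tape allocated in advance.

\begin{lemma}\label{lem:track}
If $\mathcal T_x$ has a matching route, then $M$ halts on $x$. If $M$ halts on $x$, then $\mathcal T_x$ has a route with odd lag.
\end{lemma}

\begin{proof}
Take a matching route. Split the part that comes from $R^*$ as $\rho_1[\#/\#]\cdots\rho_m[\#/\#]\rho_{m+1}$, where no $\rho_i$ contains $\#$. For some $p$ and $p'$,
\[
q_0x\square^p\,\#\,\tp(\rho_1)\#\cdots\tp(\rho_m)\#\,\tp(\rho_{m+1})
=\bt(\rho_1)\#\cdots\bt(\rho_m)\#\,\bt(\rho_{m+1})\,h\square^{p'}\#.
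\]
The right side ends in $\#$, so $\rho_{m+1}$ is empty. Since $q_0\neq h$, we have $m\ge1$. Comparing the pieces between separators gives $q_0x\square^p=\bt(\rho_1)$, then $\tp(\rho_i)=\bt(\rho_{i+1})$ for $i<m$, and finally $\tp(\rho_m)=h\square^{p'}$. Each $\bt(\rho_i)$ rewrites to $\tp(\rho_i)$ in zero or more steps, so $M$ halts on $x$.

Conversely, suppose $M$ halts on $x$. For every large $p$ there is a derivation $C_0\to\cdots\to C_m$ from $C_0=q_0x\square^p$ to $C_m=h\square^{|x|+p}$. Choose $p$ so that $N=|C_0|+1$ is odd. Then
\[
[C_0\#/\eps]\,[C_1\#/C_0\#]\cdots[C_m\#/C_{m-1}\#]\,[\eps/C_m\#]
\]
is a route with lag $N$.
\end{proof}

\section{The reduction}

As an example, consider the track $[a/\eps]\,\{[b/a],[a/b]\}^*\,[\eps/b]$. It has the following route with lag 1.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
domino & 1 & 2 & 3\\ \hline\hline
top & $a$ & $b$ & $\eps$\\ \hline
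bottom & $\eps$ & $a$ & $b$\\ \hline
\end{tabular}
\end{center}

We turn the track into a one-way maze with the dominoes marked on its floor. Two characters, Baba and Keke, walk a route through it together. At the far end the player makes Keke \rl{back}, lets some time pass, and makes Baba \rl{back}. Both now retrace the route, with Keke in front. Keke responds only to the tops of the dominoes and Baba only to the bottoms, and they can both survive only if they read the same string. In the example, Keke should rewind through domino 2 while Baba rewinds through domino 3, and then through domino 1 while he rewinds through domino 2.

Every level has the following nine permanent rules.

\begin{center}
\begin{tabular}{ll}
(R1) & \rl{wall is stop}\\
(R2) & \rl{baba on road and facing left is defeat}\\
(R3) & \rl{keke on key is power}\\
(R4) & \rl{baba on star is power}\\
(R5) & \rl{not powered baba on door is melt}\\
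(R6) & \rl{not powered keke on moon is melt}\\
(R7) & \rl{powered baba on ice is melt}\\
(R8) & \rl{powered keke on ice is melt}\\
(R9) & \rl{flag near baba and near keke is win}
\end{tabular}
\end{center}

Roads, keys, stars, doors, moons and ice are neither \rl{stop} nor pushable. They are only markings on the floor. A tile with no wall or marking is \emph{bare}.

\subsection{Recording strings}

Choose an even number $d$ and an injective code $c\colon\Gamma\to\{0,1\}^d$ in which every codeword has exactly $d/2$ ones.

The \emph{block} of a domino $[a/b]$ is a horizontal strip of $6d+4$ tiles, numbered $-3,\dots,6d$ from left to right. Tiles $-3,-2,-1$ are bare. Tiles $0,\dots,6d$ carry a road, and tiles $0,6,\dots,6d$ also carry ice. For $1\le i\le d$, \emph{cell} $i$ consists of the three tiles $6i-4$, $6i-3$ and $6i-2$. Its \emph{centre} is tile $6i-3$. Cell $i$ is marked as follows (Figure~\ref{fig:block}).

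\begin{itemize}
\item \emph{Keke's marks}, present if $a\ne\eps$. If $c(a)_i=1$, there is a key on each of the three tiles. If $c(a)_i=0$, there is a moon on the centre.
\item \emph{Baba's marks}, present if $b\ne\eps$. If $c(b)_i=1$, there is a door on the centre. If $c(b)_i=0$, there is a star on each of the three tiles.
\end{itemize}

\begin{figure}[h]
\begin{verbatim}
tile          -3 -2 -1  0  1  2  3  4  5  6  7  8  9 10 11 12
road           .  .  .  R  R  R  R  R  R  R  R  R  R  R  R  R
ice            .  .  .  I  .  .  .  .  .  I  .  .  .  .  .  I
Keke's marks   .  .  .  .  .  .  M  .  .  .  .  K  K  K  .  .
Baba's marks   .  .  .  .  .  .  D  .  .  .  .  S  S  S  .  .
\end{verbatim}
\caption{The block of $[b/a]$ when $c(a)=10$ and $c(b)=01$. The four lines are layers of a single row of tiles. M, K, D and S stand for moon, key, door and star.}\label{fig:block}
\end{figure}

Every block will have walls or the border above and below it. While Baba is \rl{you}, (R2) destroys him if he steps left onto a road. If he is to survive, he must therefore enter the road at tile 0. He may retreat from there, but once on tile 1 he can only stay in place or go right, until he steps off tile $6d$. We call this a \emph{crossing} of the block. A crossing leaves the block unchanged and is recorded only in the history.

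\subsection{Comparing strings}

The comparison is started by a \emph{switch} that fills all three rows of the level, numbered 1 to 3 from the top. The characters approach it along row 3, where the last bare tile before it is in column $e$. Columns $e+1,\dots,e+12$ of that row hold the words
\begin{center}
\rl{back back you}\quad\rl{back you you}\quad\rl{hot hot on}\quad\rl{you on on}
\end{center}
with no gaps. They are followed by two bare tiles and a wall, so they can be pushed exactly twice. Rows 1 and 2 of columns $e+3$, $e+6$, $e+9$ and $e+12$ read downwards as \rl{keke is}, \rl{baba is}, \rl{road is} and \rl{flag is}. The rest of those two rows is wall. The switch forms no horizontal rule, and its vertical rules are as follows. The word \rl{on} is only a filler.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
pushes & column $e+3$ & column $e+6$ & column $e+9$ & column $e+12$\\ \hline\hline
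0 & \rl{keke is you} & \rl{baba is you} & none & none\\ \hline
1 & \rl{keke is back} & \rl{baba is you} & \rl{road is hot} & none\\ \hline
2 & \rl{keke is back} & \rl{baba is back} & \rl{road is hot} & \rl{flag is you}\\ \hline
\end{tabular}
\end{center}

Before the first push nothing is \rl{hot}, so (R5)--(R8) are harmless. Afterwards each of them destroys a character to whom it applies, because all doors, moons and ice lie on roads. Baba then survives a door only if Keke supplies power from a key. Keke survives a moon only if Baba supplies power from a star. Neither survives ice while there is power.

\subsection{Constructing the level}

Given a track $P_0H_1^*P_1\cdots H_r^*P_r$, we build a level of height three (Figure~\ref{fig:level}). Baba and Keke begin together on the \emph{start tile}, in row 3 and column 2. The flag is in row 2 and column 1.

From the start tile, row 3 runs to the right through a \emph{corridor} of bare tiles, then the blocks of $P_0$ side by side, another corridor, the blocks of $P_1$, and so on. After $P_r$ come a final corridor of at least two tiles and the switch.

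The loops of $H_i$ go above the corridor between $P_{i-1}$ and $P_i$. The blocks of a loop lie side by side in row 1, with one additional bare tile at each end. Below each of these two end tiles, a bare tile in row 2 joins the loop to the corridor. The corridor is long enough to leave a spare column on both sides of every loop.

Colour the grid like a chessboard, with the start tile black. We arrange that tile 0 of every block is black. Blocks have even length, so it suffices to insert an extra column before a passage or loop where necessary. Finally, write (R1)--(R9) in row 1 to the right of the switch, separated by walls, and put a wall on every tile not yet mentioned.

\begin{figure}[h]
\begin{verbatim}
row 1   #########.[b/a].#.[a/b].#########  |        | rules
row 2   F########.#####.#.#####.#########  | switch | #####
row 3   #@.[a/-].................[-/b]...  |        | #####
\end{verbatim}
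\caption{A schematic of the level for the example track. Each bracket stands for a block, \# for a wall, a dot for a bare tile, F for the flag and @ for the start tile.}\label{fig:level}
\end{figure}

The only text that can move is the row in the switch, so every play is plain. The flag is walled in, and the start tile is the only tile near it that a character can occupy. Hence the level is won exactly when the switch has been pushed twice and both characters are on the start tile.

\subsection{Proof of reduction}

\begin{lemma}\label{lem:sound}
In every winning play, the blocks crossed before the first push form a matching route.
\end{lemma}

\begin{proof}
Neither character is destroyed in a winning play. Let the pushes occur on turns $s<s'$.

\emph{The route.} Up to turn $s$ the characters move together, and they can cross blocks only from left to right. Having crossed the first block of a loop or passage, they must cross the others in order. A loop returns them to the same corridor, and a passage takes them irreversibly to the next. The blocks crossed therefore form a route $\rho$. From turn $s$ to turn $s'$, (R2) keeps Baba on the bare tiles to the right of $P_r$.

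The start tile cannot be reached on foot once the crossing of $P_0$ has begun. So, by the time of the win, each character has rewound every crossing of $\rho$, in reverse order.

\emph{Visits.} Consider a character, a crossing, and a cell of the crossed block that has marks for this character. The turns after which the character stands on these marks, while rewinding this crossing, form a nonempty interval. Call it a \emph{visit}, and name it after the kind of mark. All visits are later than turn $s$, so the roads are \rl{hot} during and between them.

Read key and door visits as 1, and moon and star visits as 0. In order of time, Keke's visits spell the reverse of $c(\tp(\rho))$, and Baba's spell the reverse of $c(\bt(\rho))$.

Between any two of its visits a character stands on ice. Ice is at distance at least two from every mark, and a character moves at most one tile per turn. Hence turns in different visits of the same character differ by at least four.

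\emph{Pairing the visits.} Choose a turn $t$ in each door visit. By (R5), \rl{powered} holds on turn $t$, so some character is \rl{power} after turn $t-\delta$. At that time Baba is within one tile of the door. He is thus in the door's cell, which has no star. So Keke is on a key, and $t-\delta$ belongs to a key visit. Assign this key visit to the door visit.

This assignment is injective. Suppose two door visits, with chosen turns $t_1<t_2$, received the same key visit. Baba is on ice after some turn $t$ between $t_1$ and $t_2$. The key visit is an interval containing $t_1-\delta$ and $t_2-\delta$, so it contains $t-\delta$. Then (R7) destroys Baba on turn $t$, a contradiction.

The same argument with (R6) and (R8) assigns a star visit injectively to each moon visit. Here we use that Baba is on bare tiles from turn $s$ to turn $s'$, so that after turn $s$ he can be on a star only during a visit.

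Let $n_{\rm key}$ be the number of key visits, and similarly for the other marks. Every codeword has as many ones as zeros, so
\[
n_{\rm door}\le n_{\rm key}=n_{\rm moon}\le n_{\rm star}=n_{\rm door}.
\]
Both assignments are therefore bijections. Together they pair all of Keke's visits with all of Baba's, and paired visits stand for the same bit.

Each pair comes with one turn from each of its two visits, and these turns differ by at most one. If Keke's turn in one pair is later than her turn in another, it is later by at least four. Baba's turn is then later by at least two. So the pairing preserves order, and $c(\tp(\rho))=c(\bt(\rho))$. The codewords are distinct and of equal length, so $\rho$ matches.
\end{proof}

For the converse, we have the player keep to a timetable. Fix $T\equiv2\pmod 4$, depending only on the level, so large that the following hold.
\begin{itemize}
\item Tile $-1$ of the first block is fewer than $T$ steps from the start tile.
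\item Whenever one block can follow another in a route, one can walk over bare tiles from tile $6d$ of the earlier block to tile $-1$ of the later one in fewer than $T-6d$ steps.
\item $T\ge 6d+4$.
\end{itemize}
A walk along a route is \emph{on schedule} if the characters step to a new tile on every turn, stand on tile $i$ of the $j$th block of the route after turn $jT+i$ for all $0\le i\le 6d$, and are on bare tiles at all other times.

Every route can be walked on schedule, one block at a time. By the choice of $T$, the characters can reach tile $-1$ of the $j$th block by turn $jT-1$. That tile is white, so they arrive on an odd turn. They step to tile $-2$ and back until turn $jT-1$, which is also odd, and then walk right.

\begin{lemma}\label{lem:complete}
Every on-schedule walk along a route with odd lag can be extended to a winning play.
\end{lemma}

\begin{proof}
Let the lag be $N$ and the common string $z_1\cdots z_L$. Thus $z_j$ is the top of the $j$th domino and the bottom of the $(j+N)$th.

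After the last block, walk to the switch and push it, say on turn $s$. Baba is now in column $e+1$. The number $NT/2$ is odd, so he can step repeatedly to column $e$ and back, and make the second push on turn
\[
s'=s+NT/2.
\]
From then on, wait.

Let $w(\tau)$ be Baba's tile after turn $\tau$ for $0\le\tau\le s'$, and the start tile for $\tau<0$. As long as both characters survive, their positions after a turn $t\ge s$ are as follows.
\begin{itemize}
\item Keke is on $w(2s-t)$.
\item Baba is on a bare tile if $t\le s'$, and on $w(2s'-t)=w(2s-t+NT)$ if $t\ge s'$.
\end{itemize}
In particular, a character who is on road tile $i$ of a block after turn $t\geq s$ satisfies
\begin{equation}\label{eq:phase}
i\equiv 2s-t\pmod T.
\end{equation}
Baba never steps left onto a road while he is \rl{you}, so (R2) does no harm. We check that nobody melts on a turn $t>s$.

\emph{Ice.} Suppose a character is on an ice tile $i$ after turn $t$, and \rl{powered} holds. Then some character is on a key or star after turn $t-\delta$, say on tile $i'$ of a block. By \eqref{eq:phase}, $i'\equiv i+\delta\pmod T$. Both sides lie between $0$ and $6d+1<T$, so $i'=i+\delta$. This is impossible, since $i+\delta$ is $0$ or $1$ modulo 6, while $i'$ is $2$, $3$ or $4$ modulo 6.

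\emph{Moons.} Suppose Keke is on a moon after turn $t$. Then $2s-t=jT+6i-3$ for some $1\le j\le L$ and some cell $i$ with $c(z_j)_i=0$. Hence
\[
2s'-(t-\delta)=(j+N)T+6i-3+\delta.
\]
This is a turn in the crossing of the $(j+N)$th block. It is less than $s'$, so $t-\delta>s'$. After turn $t-\delta$, Baba is therefore on tile $6i-3+\delta$ of that block. This tile is in cell $i$, and the bottom of the domino is $z_j$, so the tile carries a star. Thus \rl{powered} holds on turn $t$, and Keke survives.

\emph{Doors.} Suppose Baba is on a door after turn $t$. Then $2s'-t=(j+N)T+6i-3$ for some $1\le j\le L$ and some cell $i$ with $c(z_j)_i=1$. Hence $2s-(t-\delta)=jT+6i-3+\delta$. After turn $t-\delta$, Keke is in cell $i$ of the $j$th block, which carries keys. Thus Baba survives.

Both characters survive, and both are on the start tile by turn $2s'$. The level is won.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
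The problem is in RE, since we can enumerate the move sequences and simulate the finitely many outcomes of each, keeping the history as we go.

Given $x$, build the level of $\mathcal T_x$. Only the first passage depends on $x$, so the level has width $O(|x|+1)$ and can be built in polynomial time. It has the properties listed in the theorem by construction. If it can be won, then $M$ halts on $x$ by Lemmas~\ref{lem:sound} and~\ref{lem:track}. If $M$ halts on $x$, then it can be won by Lemmas~\ref{lem:track} and~\ref{lem:complete}.
\end{proof}

\begin{remark}\label{rem:robust}
The reduction uses little about \rl{back}. Lemma~\ref{lem:sound} needs only that a character returns along its own path, at most one step per turn, and stops at the beginning. Lemma~\ref{lem:complete} uses the exact speed only for characters that have moved on every turn, so it does not matter whether idle turns are recorded. A character never stops being \rl{back}, so it does not matter whether rewinding erases its history or adds to it. A rewinding character is never \rl{you}, pushed or obstructed. Finally, if rewinding began a fixed number of turns late, both characters would be delayed equally, and the gap $2(s'-s)$ between them would not change.
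\end{remark}

\subsection{A single level}

To fix the level, we let the player enter the input as well.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Replace the first passage $[q_0x\square/\eps]$ of $\mathcal T_x$ by
\[
[q_0/\eps]\;\{[0/\eps],[1/\eps]\}^*\;[\square/\eps].
\]
The resulting track does not depend on $x$. Build its level and fix $T$ for that level.

Let $\sigma_x$ walk the blocks of $[q_0x\square/\eps]$ on schedule and then take one step to the right. It has $(|x|+2)T+6d+1$ moves. It leaves both characters facing right on the first tile after the passage $[\square/\eps]$, and nothing else has moved. So the screen is the same for every $x$.

The routes that complete this walk are exactly the routes of $\mathcal T_x$. If $\sigma_x$ extends to a win, one of them matches by Lemma~\ref{lem:sound}, and $M$ halts on $x$ by Lemma~\ref{lem:track}. If $M$ halts on $x$, one of them has odd lag. We can continue $\sigma_x$ along it on schedule and win by Lemma~\ref{lem:complete}. The set in the theorem is therefore the halting set of $M$.
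\end{proof}

\section{One activation is not enough}

With two activations, the history is read at two places whose distance the player chooses. With one, all rewinding objects read it at the same place, however many of them there are. The play can then be folded in half at the activation, as is done for one-turn pushdown automata \cite{finiteturn}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Every play of the levels in Theorem~\ref{thm:main} is plain and has at most two activations. This gives RE-hardness for two activations, and membership in RE follows by enumeration.

For one activation, let a \emph{snapshot} list the surviving objects of the level, each with its identity, position and direction. It also records which objects are \rl{back}, and whether any object was \rl{power} after the last movement. A plain play creates no objects, so snapshots have polynomial size.

Let $S_0,\dots,S_n$ be the snapshots of a play whose only activation is turn $s$. If there is no activation, take $s=n$. For $1\le t\le s$, the snapshot $S_{t-1}$ has no \rl{back} object, and together with the move it determines $S_t$. For $k\ge1$, the snapshot $S_{s+k}$ is determined by $S_{s+k-1}$, the move, and $S_{\max(s-k,0)}$. Each of these transitions can be computed in polynomial space.

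A nondeterministic algorithm guesses $S_s$ and makes two copies of it, the \emph{past} and the \emph{present}. Until the present is a win, it repeats the following two steps.
\begin{enumerate}
\item Unless the past is frozen, do one of two things. Either guess a snapshot with no \rl{back} object and a move leading from it to the past, and make that snapshot the new past. Or check that the past equals $S_0$, and freeze it.
\item Guess a move and advance the present by one turn, taking the positions and directions of \rl{back} objects from the past. Reject if an object becomes \rl{back}.
\end{enumerate}
It then repeats step 1 alone until the past is frozen, and accepts. Throughout, it rejects if it meets a word or rule that is not allowed in a plain play.

A winning plain play with at most one activation gives an accepting run. Conversely, take the moves guessed in step 1 of an accepting run in reverse order, followed by those guessed in step 2. They give such a play, because the past used in the $k$th round is exactly that play's $S_{\max(s-k,0)}$. The algorithm stores a constant number of snapshots, so the problem is in NPSPACE, which equals PSPACE \cite{savitch}.
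\end{proof}

\section{Conclusion}

With \rl{back} as formalized here and an untruncated history, \textit{Baba is You} is undecidable with no hallway and no growth in the number of objects. It follows that no computable function of $n$ bounds the length of a shortest solution to a solvable $3\times n$ level. Geller's decidability argument remains valid for levels whose behaviour depends only on the screen.

Several questions remain. Theorem~\ref{thm:one} counts activations, and we do not know whether a single object that is switched on and off repeatedly suffices for undecidability. We also do not know whether the height can be reduced to one or two. Finally, the level of Theorem~\ref{thm:fixed} is very wide, and it would be interesting to find one that fits within the size limits of the level editor.

\end{document}
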